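\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand*{\QED}{\hfill\ensuremath{\blacksquare}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{center}
{\large\scshape The Sample Complexity of Aggregation on Random Projected High-dimensional Features without Smoothness}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we ask how many observations are needed to aggregate $M$ regression machines optimally once their predictions have been randomly projected to dimension $m=M-q$. The response is bounded and otherwise arbitrary. For predictions with an unknown log-concave law of condition number $\kappa$, we show that the logarithm of the sample complexity at fixed accuracy is of exact order $(\kappa M/q)\log(2q/\kappa)$ when $\max(3,\kappa)\leq q\leq M/2$. Without projection the sample complexity is infinite. Discarding any fixed fraction of the directions makes it polynomial in the dimension, and a polynomial-time rule achieves this. The upper bound extends to highly correlated machines, and it rests on a dimension-free bound for the gradient of the projected regression function. Kernel averages with nonnegative weights still need exponentially many observations. Lastly, for a completely arbitrary law of the predictions, we compute the exact limit of the minimax risk.
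\end{abstract}

\section{Introduction}

In a regression problem, one often has many trained predictors, or {\it machines}, and no clear reason to prefer one of them. Aggregation methods merge them into a single predictor. Classical procedures compete with the best machine, or with the best convex or linear combination (\cite{Nem00}, \cite{Cat04}). Consensual aggregation has a more ambitious target, namely the best {\it measurable function} of the predictions. It was introduced for classification by \cite{Moj99}, and carried over to regression by \cite{cobra} and \cite{Has23}. If ${\bf r}(x)=(r_1(x),...,r_M(x))$ is the vector of predictions at $x$, its kernel version is
\begin{equation}
\label{eq:cobra}
g_n({\bf r}(x))=\frac{\sum_{i=1}^nY_iK_h(\|{\bf r}(x)-{\bf r}(X_i)\|)}{\sum_{i=1}^nK_h(\|{\bf r}(x)-{\bf r}(X_i)\|)}.
\end{equation}

This target comes with two difficulties. First, no rate of convergence holds without a regularity assumption on it (\cite{GKKW}, Chapter 3). Second, under the Lipschitz-type assumptions of \cite{cobra} and \cite{Has23}, the remainder is $n^{-2/(M+2)}$, which is small only if $n$ is exponential in $M$.

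To deal with large $M$, \cite{Has22} proposed to multiply the predictions by a Gaussian matrix before applying \eqref{eq:cobra}. The experiments of that paper take $M=1000$, and projected dimensions $m$ from $2$ up to $900$. Its theory uses the Johnson-Lindenstrauss lemma to compare the projected rule with the full one. A comparison of this kind passes both difficulties on to the projected rule. It therefore leaves open the question behind the method: can a random projection actually remove the curse of dimensionality?

In this work, we show that for well-conditioned log-concave predictions it removes both difficulties, and we find the price. Let $q=M-m$ be the number of discarded directions and $\kappa$ the condition number. To come within a fixed distance of the best measurable function of the projected features, for every bounded response, the necessary and sufficient number of observations is
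$$(2q/\kappa)^{\Theta(\kappa M/q)},\qquad \max(3,\kappa)\leq q\leq M/2.$$
For bounded $\kappa$, this is exponential in $M$ when $q$ is bounded, and polynomial when $q$ is proportional to $M$. The reason is that averaging over the discarded directions smooths the regression function, by an amount that depends on the dimensions only through $q/M$.

Several earlier results are related. In fixed dimension, almost every projection of a measure gains Sobolev regularity (\cite{PS00}). Those estimates concern densities and Lebesgue norms, whereas we need a ratio of densities, the norm of the design, and constants free of the dimension. For Gaussian designs, projections can be analyzed with Hermite polynomials (\cite{DJ89}). \cite{HL93} and \cite{Leeb13} show that the regression of one linear form on another is typically almost linear. \cite{EIT23} observe, in an errors-in-variables model, that dimension reduction can improve smoothness. Compressive learning (\cite{MM12}, \cite{RK21}) competes with restricted classes of predictors. Learning by low-degree polynomials goes back to \cite{LMN93}. \cite{BK25} develop it for Lipschitz functions under log-concave measures, with risk bounds expressed through the rate of polynomial approximation. We establish that rate for every strongly log-concave measure by adapting an argument of \cite{KP23}.

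The paper is organized as follows. Section~\ref{sec:method} describes the smoothing effect of the projection and the aggregation rule. Section~\ref{sec:theory} states the upper and lower bounds, and Section~\ref{sec:conclusion} concludes. All proofs are gathered in Section~\ref{sec:proofs}.

\section{The aggregation method}
\label{sec:method}
\subsection{Notation}
Let $(X,Y),(X_1,Y_1),...,(X_n,Y_n)$ be iid, with $|Y|\leq1$ unless otherwise stated. The machines are built independently of these data and are regarded as fixed. We write $Z={\bf r}(X)$ and $Z_i={\bf r}(X_i)$, and we call the law $\mu$ of $Z$ the {\it design}. The letter $C$ denotes universal constants, $\|.\|$ is the Euclidean or operator norm, and $H^+$ is the pseudoinverse of a matrix $H$.

Let $G$ be an $m\times M$ matrix with iid standard Gaussian entries, independent of everything else, and put $q=M-m\geq0$. It is convenient to orthonormalize its rows:
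$$Q=(GG^{T})^{-1/2}G,\qquad U=QZ,\qquad U_i=QZ_i.$$
Thus $Q$ is a uniformly distributed orthonormal frame. Given $G$, the vectors $U$ and $GZ$ determine each other, and the best aggregate of the projected features is
$$g_G(u)=\E[Y\,|\,G,U=u].$$
A {\it rule} $g_n$ is any measurable function of $G$, of the pairs $(Z_i,Y_i)_{i\leq n}$, and of the projected query $GZ$. Its excess risk is
$${\cal E}(g_n)=\E|g_n-g_G(U)|^2=\E|Y-g_n|^2-\E\Big[\inf_{\varphi}\E\big[|Y-\varphi(GZ)|^2\,\big|\,G\big]\Big],$$
where the infimum is over all measurable functions. Expectations include the draw of $G$.

Our main assumption involves the design only. For a number $\sigma>0$ and a positive definite matrix $\Sigma$, it reads
\begin{equation}
\label{eq:A}
\mu(dz)=e^{-V(z)}dz,\quad V\in C^2(\R^M),\quad \Sigma^{-1}\preceq\nabla^2V\preceq\sigma^{-2}I. \tag{A}
\end{equation}
The function $V$ is unknown. When $\Sigma=\kappa\sigma^2I$, we say that the design has {\it condition number} $\kappa$. Allowing $\Sigma$ a few very large eigenvalues describes highly correlated machines, which share some common factors and have individual fluctuations of size about $\sigma$.

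\subsection{Random projection: a dimension-free smoothing lemma}
For a fixed matrix $G$, the function $g_G$ can be any bounded measurable function. The next result shows that a given response cannot make it rough for many matrices at once.

\begin{prop}
\label{prop:smooth}
Assume \eqref{eq:A} and $q\geq3$. For every square integrable response $Y$, the function $g_G$ almost surely has a weak gradient, and
$$\E\|\nabla g_G(U)\|^2\leq\frac{C}{\sigma^2}\,\frac{M}{q}\,\Var(Y).$$
\end{prop}

The bound does not involve $\Sigma$, and the factor $M/q$ is optimal for $q\leq M/2$. Indeed, let $Z\sim{\cal N}(0,I)$, and let $Y$ be the normalized Hermite polynomial of degree $k=\lfloor M/q\rfloor$ in the first coordinate. The left-hand side is then $k\,\E\|Qe_1\|^{2k}\geq k(m/M)^k\geq M/(8q)$.

A gradient bound is of little use to a local average in high dimension. It does, however, give a dimension-free approximation by polynomials. For $a\in(0,\infty)^m$ and $\Lambda>0$, let ${\cal P}(a,\Lambda)$ be the span of the monomials $u^\beta$, $\beta\in\mathbb{N}^m$, with $a\cdot\beta\leq\Lambda$.

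\begin{prop}
\label{prop:jackson}
Let $\nu(du)=e^{-W(u)}du$ be a probability measure on $\R^m$ with $W\in C^2$ and $\nabla^2W\succeq{\rm diag}(a)$. For every $f\in L^2(\nu)$ with a weak gradient,
$$\inf_{\varphi\in{\cal P}(a,\Lambda)}\int|f-\varphi|^2d\nu\leq\frac{8}{\Lambda}\int\|\nabla f\|^2d\nu.$$
\end{prop}

For Gaussian $\nu$ this follows at once from the Hermite expansion. No product structure is assumed here.

\subsection{Aggregation on random projected features}
Let $\lambda_1\geq...\geq\lambda_M$ be the eigenvalues of $\Sigma$. Fix $J\geq0$ and $\kappa\geq1$ such that $\lambda_{J+1}\leq\kappa\sigma^2$, so that $J$ counts the common factors. Write $u\in\R^m$ in an orthonormal eigenbasis of $Q\Sigma Q^T$, with eigenvalues $s_1\geq...\geq s_m$. For an integer $k\geq1$, set
$${\cal P}_k={\cal P}\big((1/s_1,...,1/s_m),\,k/(\kappa\sigma^2)\big).$$
Let $\phi(u)$ be the vector of the monomials spanning ${\cal P}_k$, and let $T$ denote truncation to $[-1,1]$. Our rule is
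\begin{equation}
\label{eq:rule}
g_n=T\Big(\sum_{i=1}^nW_{n,i}Y_i\Big),\qquad W_{n,i}=\phi(U)^T\Big(\sum_{j=1}^n\phi(U_j)\phi(U_j)^T\Big)^{+}\phi(U_i).
\end{equation}
This is truncated least squares on ${\cal P}_k$. As in \eqref{eq:cobra}, the responses are weighted by a kernel that compares predictions, but the weights may now be negative.

For a design of condition number $\kappa$, one takes $J=0$, and ${\cal P}_k$ is the space of all polynomials of degree at most $k$. The rule then needs no information on the design beyond the choice of $k$. In general it uses $\Sigma$, but never $V$.

\section{Theoretical performance}
\label{sec:theory}
We begin with the upper bound. Nothing is assumed about the way $Y$ depends on $Z$.

\begin{theorem}
\label{thm:upper}
Assume \eqref{eq:A}, $\lambda_{J+1}\leq\kappa\sigma^2$ and $q\geq3$. For every response with $|Y|\leq1$ and all $n,k\geq1$, the rule \eqref{eq:rule} satisfies
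$${\cal E}(g_n)\leq C\,\frac{\kappa M}{qk}+C\binom{m+k}{k}\Big(1+\frac{k\lambda_1}{\sigma^2}\Big)^{J}\,\frac{\log(en)}{n}.$$
\end{theorem}

Suppose that $m\leq(1-\delta)M$, and that $\delta,\kappa,J$ and the accuracy $\varepsilon$ are fixed. Taking $k$ of order $\kappa/(\delta\varepsilon)$, one obtains ${\cal E}(g_n)\leq\varepsilon$ with a sample size that is polynomial in $m$ and $\lambda_1/\sigma^2$, whatever the value of $M$. The least squares fit also takes polynomial time.

The next theorem shows that the exponent has the right dependence on $M$, $q$ and $\kappa$. Let $n^*(\varepsilon)$ be the smallest $n\geq1$ for which some rule has ${\cal E}(g_n)\leq\varepsilon$ for all designs of condition number $\kappa$ and all responses with $|Y|\leq1$.

\begin{theorem}
\label{thm:complexity}
Let $\kappa\geq1$, $\max(3,\kappa)\leq q\leq M/2$ and $0<\varepsilon\leq1/16$. Then
$$2^{-9}\Big(\frac{2q}{\kappa}\Big)^{\kappa M/(104\,q)}\leq n^*(\varepsilon)\leq\Big(\frac{2q}{\kappa}\Big)^{C\kappa M/(\varepsilon q)}.$$
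The upper bound is attained by \eqref{eq:rule}. The lower bound already holds for one known Gaussian design and noiseless responses.
\end{theorem}

\begin{remark}
The target $g_G$ retains every slowly varying aggregate of the original machines. For a design of condition number $\kappa$, the Poincar\'e inequality on the slices $z+\ker G$ gives, for every $C^1$ function $\varphi$,
$$\E\Var(\varphi(Z)\,|\,G,U)\leq\kappa\sigma^2\,\frac qM\,\E\|\nabla\varphi(Z)\|^2.$$
Taking $\varphi(z)=z_j$, the root mean square error of $g_G$ exceeds that of the best machine by at most $\sigma\sqrt{\kappa q/M}$. Thus $q/M$ governs what is lost, and $M/q$ governs the cost of learning what is left.
\end{remark}

\begin{remark}
\label{rem:dominated}
The design itself need not be smooth or log-concave. Suppose only that $\mu\leq B\mu_0$, where $\mu_0$ satisfies \eqref{eq:A}. This covers, for instance, bounded machines obtained by conditioning $\mu_0$ on a bounded set of probability at least $1/B$. Then Theorem~\ref{thm:upper} holds with its first term replaced by $C(B^2\kappa M/(qk))^{1/3}$. The proof is in Section~\ref{sec:proofupper}.
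\end{remark}

The change of weights in \eqref{eq:rule} is necessary. The following bound applies to \eqref{eq:cobra} on the projected features, with any nonnegative kernel and any bandwidth chosen without the responses.

\begin{prop}
\label{prop:positive}
Let $Z\sim{\cal N}(0,I)$, and let $g_n=\sum_iW_{n,i}Y_i$, where $\sum_i|W_{n,i}|\leq1$ and the weights do not depend on the responses. If $2n\leq e^{m/32}$, then ${\cal E}(g_n)\geq m/(4M)$ for some response of the form $Y=\sign(\theta\cdot Z)$.
\end{prop}

Finally, we drop \eqref{eq:A} and ask for which designs a guarantee over all bounded responses is possible at all. Let $Z^*$ be a conditionally independent copy of $Z$ given $(G,GZ)$, and define
$$\Delta_m(\mu)=\Pb\big(Z^*=Z\ \text{and}\ \mu(\{Z\})=0\big).$$

\begin{theorem}
\label{thm:limit}
Let $\mu$ be any probability measure on $\R^M$, and let suprema run over all laws of $(Z,Y)$ with $Z\sim\mu$ and $|Y|\leq1$. Every rule satisfies $\sup{\cal E}(g_n)\geq\Delta_m(\mu)$ for every $n$.

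Conversely, let $g_n$ be the average of the $Y_i$ for which $GZ_i$ and $GZ$ lie in the same dyadic cube of side $2^{-j_n}$, with $0/0=0$. If $j_n\to\infty$ and $2^{mj_n}/n\to0$, then
$$\lim_{n\to\infty}\sup{\cal E}(g_n)=\Delta_m(\mu).$$
\end{theorem}

If $\mu$ has a density, then $\Delta_m(\mu)=0$ for $m<M$, whereas $\Delta_M(\mu)=1$. In particular, $n^*(\varepsilon)=\infty$ for $q=0$ and $\varepsilon<1$. Intermediate values also occur: the uniform law on a circle has $\Delta_1(\mu)=1/2$.

\section{Conclusion}
\label{sec:conclusion}
For the designs considered here, a random projection replaces the smoothness assumption of consensual aggregation by a gradient bound that always holds. It also makes the sample complexity polynomial as soon as a fixed fraction of the directions is discarded, provided that the local average is replaced by a rule with signed weights.

The study is theoretical and has two limitations. The bounds of Theorem~\ref{thm:complexity} match at fixed accuracy, and we have not determined how the exponent depends on $\varepsilon$. Moreover, assumption \eqref{eq:A} is an idealization. For libraries of trees or nearest neighbor machines, only Theorem~\ref{thm:limit} applies in general.

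\section{Proofs}
\label{sec:proofs}
We use two classical facts (\cite{Pre73}, \cite{BL76}). Let $Z$ have density $e^{-V}$ with $\nabla^2V\succeq\Sigma^{-1}$. First, the Poincar\'e inequality $\Var f(Z)\leq\|\Sigma\|\,\E\|\nabla f(Z)\|^2$ holds. Second, marginals of log-concave functions are log-concave, and if $H$ has full row rank, then $HZ$ has a density $e^{-W}$ with $\nabla^2W\succeq(H\Sigma H^T)^{-1}$.

Suppose in addition that $\nabla^2V\preceq LI$. Then $\nabla V$ grows at most linearly, while $e^{-V}$ has Gaussian decay. We may therefore differentiate twice in $e^{-W(u)}\propto\int_{\ker H}e^{-V(H^+u+y)}dy$. This shows that $W\in C^2$ and
\begin{align}
\nabla W(u)&=(H^+)^T\,\E[\nabla V\,|\,HZ=u],\label{eq:grad}\\
\nabla^2W(u)&=(H^+)^T\big(\E[\nabla^2V\,|\,HZ=u]-\Cov(\nabla V\,|\,HZ=u)\big)H^+\nonumber\\
&\preceq L(HH^T)^{-1}.\label{eq:hess}
\end{align}
For a random variable or vector $\xi$, we write $\|\xi\|_2=(\E\|\xi\|^2)^{1/2}$.

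\subsection{Proof of Proposition~\ref{prop:smooth}}
The proof is by duality and compares two independent projections. If $U$ has density $e^{-W_1}$ and $v$ is a compactly supported $C^1$ vector field, put
$$\nabla^*v=\nabla W_1\cdot v-\dive v=-e^{W_1}\dive(e^{-W_1}v).$$
Then $\E[g(U)\nabla^*v(U)]=\E[\nabla g(U)\cdot v(U)]$ for every $C^1$ function $g$.

\begin{lemma}
\label{lem:two}
Let $(U,U')$ have density $e^{-W}$ on $\R^b\times\R^b$, where $W$ is $C^2$ and strongly convex, with $\nabla^2W\preceq LI$. For compactly supported $C^1$ vector fields $v,v'$,
$$\big|\E[\nabla^*v(U)\,\nabla^*v'(U')]\big|\leq2L\,\|v(U)\|_2\,\|v'(U')\|_2,$$
where each $\nabla^*$ is taken with respect to the corresponding marginal.
\end{lemma}

\noindent{\it Proof.} Let $e^{-W_1}$ and $e^{-W_2}$ be the marginal densities, and put $\ell(u,u')=W_1(u)+W_2(u')-W(u,u')$. Integrating by parts once in each variable gives
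\begin{align*}
\E[\nabla^*v(U)\nabla^*v'(U')]&=\iint\dive(e^{-W_1}v)(u)\,\dive(e^{-W_2}v')(u')\,e^{\ell(u,u')}du\,du'\\
&=\E\big[v^T(\nabla_u\nabla_{u'}\ell)v'\big]+\E\big[(v\cdot\nabla_u\ell)(v'\cdot\nabla_{u'}\ell)\big].
\end{align*}
The matrix $\nabla_u\nabla_{u'}\ell=-\nabla_u\nabla_{u'}W$ has norm at most $L$, which bounds the first term. By \eqref{eq:grad}, $\nabla_u\ell=\E[\nabla_u W|U]-\nabla_u W$. By \eqref{eq:hess} and the convexity of $W_1$,
$$\E[\nabla_u\ell\,(\nabla_u\ell)^T\,|\,U]=\E[\nabla_u^2W\,|\,U]-\nabla^2W_1(U)\preceq LI.$$
Since $v$ depends on $U$ only, $\E(v\cdot\nabla_u\ell)^2\leq L\|v(U)\|_2^2$. The same holds for $v'$, and the Cauchy-Schwarz inequality bounds the second term. \QED

\begin{lemma}
\label{lem:angle}
Suppose that $b=1$ and $q\geq3$, or that $q\geq8$ and $b\leq q/2$. Let $Q$ be a fixed $b\times(b+q)$ matrix with orthonormal rows, and let $Q'$ be a uniformly distributed one. Then $L(Q,Q')=(1-\|QQ'^T\|)^{-1}$ has expectation at most $C$.
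\end{lemma}

\noindent{\it Proof.} By rotation invariance, take $Q=(I,0)$. Represent the row space of $Q'$ as that of a standard Gaussian matrix $(\Gamma_1,\Gamma_2)$, with blocks of sizes $b\times b$ and $b\times q$. The number $\|QQ'^T\|$ is the cosine of the smallest angle between the two row spaces. Hence
$$L(Q,Q')\leq\frac{2}{1-\|QQ'^T\|^2}=2+2\max_{y\neq0}\frac{\|\Gamma_1^Ty\|^2}{\|\Gamma_2^Ty\|^2}\leq2+2\|\Gamma_1\|^2\|\Gamma_2^+\|^2.$$
One has $\E\|\Gamma_1\|^2\leq Cb$. For $b=1$, $\E\|\Gamma_2^+\|^2=1/(q-2)$. For $b\geq2$, we use the estimate
$$\Pb\Big(\|\Gamma_2^+\|>\frac{e\sqrt q}{q-b+1}\,t\Big)\leq t^{-(q-b+1)},\qquad t\geq1,$$
of \cite{CD05} (see also \cite{HMT11}, Appendix A). In both cases $\E\|\Gamma_2^+\|^2\leq C/q$, and the two blocks are independent. \QED

\medskip
We now prove the proposition. By scaling, assume that $\sigma=1$.

\medskip
\noindent{\it Step 1: a projection with few rows.} Let $b,q$ be as in Lemma~\ref{lem:angle}. Suppose for now that $Z$ takes values in $\R^{b+q}$ and satisfies \eqref{eq:A}, and that $Q$ has $b$ rows. Fix $f\in C_c^\infty$, and put
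$$g_Q(u)=\E[f(Z)\,|\,Q,QZ=u],\qquad v_Q=\nabla g_Q,\qquad N_Q^2=\E_Z\|v_Q(QZ)\|^2.$$
Each $g_Q$ is $C^2$ and supported in a fixed ball, and its derivatives are continuous in $(Q,u)$. Thus $S=\E_QN_Q^2$ is finite, and Fubini's theorem applies below. Because $f$ does not depend on $Q$,
$$S=\E_Q\E_Z\big[g_Q(QZ)\nabla^*v_Q(QZ)\big]=\E_Z\big[f(Z)\,\E_Q\nabla^*v_Q(QZ)\big].$$
With an independent copy $Q'$ of $Q$, the Cauchy-Schwarz inequality gives
$$S^2\leq\E f(Z)^2\ \E_{Q,Q'}\E_Z\big[\nabla^*v_Q(QZ)\,\nabla^*v_{Q'}(Q'Z)\big].$$

Let $H$ be the matrix obtained by stacking $Q$ and $Q'$. The smallest eigenvalue of $HH^T$ is $1-\|QQ'^T\|$, which is almost surely positive. By \eqref{eq:hess}, Lemma~\ref{lem:two} applies to $(QZ,Q'Z)$ with $L=L(Q,Q')$. The inner expectation is therefore at most $L(Q,Q')(N_Q^2+N_{Q'}^2)$. By symmetry and Lemma~\ref{lem:angle}, $S^2\leq CS\,\E f(Z)^2$, that is,
\begin{equation}
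\label{eq:block}
\E\|\nabla g_Q(QZ)\|^2\leq C\,\E f(Z)^2.
\end{equation}

\noindent{\it Step 2: any number of rows.} Return to $\R^M$, keeping $f\in C_c^\infty$. Split the rows of $Q$ into blocks $Q^{(1)},Q^{(2)},...$, of size $1$ if $q<8$, and of size at most $\lfloor q/2\rfloor$ otherwise. At most $7M/q$ blocks are needed.

Fix a block $Q^{(i)}$ with $b$ rows. Let $Q^{(-i)}$ consist of all the other rows, and condition on $Q^{(-i)}$ and $Q^{(-i)}Z$. Then $Z$ lies on a translate of $\ker Q^{(-i)}$, which has dimension $b+q$. Its conditional density is proportional to the restriction of $e^{-V}$, so it still satisfies \eqref{eq:A} with $\sigma=1$. Moreover, $Q^{(i)}$ is a uniform frame in $\ker Q^{(-i)}$, conditionally independent of $Z$.

Regarded as a function of the $i$th block of coordinates of $u$, the function $g_Q$ is exactly that of Step 1 for this conditional law. By \eqref{eq:block}, its partial gradient in these coordinates has mean square at most $C\,\E f(Z)^2$. Summing over the blocks,
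\begin{equation}
\label{eq:allblocks}
\E\|\nabla g_Q(QZ)\|^2\leq C\,\frac Mq\,\E f(Z)^2.
\end{equation}

\noindent{\it Step 3: any response.} Let $f(z)=\E[Y|Z=z]-\E Y$, and approximate $f$ in $L^2(\mu)$ by functions in $C_c^\infty$. The corresponding conditional expectations converge in mean square to $g_G-\E Y$. By \eqref{eq:allblocks} and linearity, their gradients form a Cauchy sequence in mean square.

Along a subsequence, both sequences converge in $L^2$ of the law of $U$ for almost every $G$. That law has a positive continuous density, so they also converge locally in $L^2(du)$. The limit of the gradients is therefore the weak gradient of $g_G$, and \eqref{eq:allblocks} passes to the limit. Finally, $\E f(Z)^2\leq\Var(Y)$. \QED

\subsection{Proof of Proposition~\ref{prop:jackson}}
Let $A={\rm diag}(a)$, $\gamma={\cal N}(0,A^{-1})$ and ${\cal P}={\cal P}(a,\Lambda)$. The density $w=d\nu/d\gamma$ is log-concave.

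Let $(R_t)$ be the Ornstein-Uhlenbeck semigroup with generator ${\cal L}=\Delta-Ax\cdot\nabla$, which is symmetric in $L^2(\gamma)$. Let $(\xi_t)$ be the associated Markov process, started from $\xi_0\sim\nu$. Given $\xi_0$, the vector $\xi_t$ is Gaussian with mean $e^{-tA}\xi_0$ and covariance $A^{-1}(I-e^{-2tA})$. Its law is $\nu_t=w_t\gamma$, where $w_t=R_tw$ is log-concave by Pr\'ekopa's theorem.

Fix a polynomial $\psi$ of norm one in $L^2(\nu)$ that is orthogonal to ${\cal P}$, and set
$$\psi_t(y)=\E[\psi(\xi_0)\,|\,\xi_t=y]=\frac{R_t(\psi w)(y)}{w_t(y)},\qquad F(t)=\int\psi_t^2d\nu_t.$$
One has $F(t)\leq1$, and $F(t)>0$ because $R_t$ is injective. We claim that
\begin{equation}
\label{eq:decay}
F(t)\leq e^{-2\Lambda t}\quad\text{for all }t>0.
\end{equation}
We first prove this for large $t$ with a constant that may depend on everything. Log-convexity then removes the constant.

\medskip
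\noindent{\it Step 1: large times.} The Hermite polynomials $H_\beta$ of $\gamma$ satisfy $R_tH_\beta=e^{-t\,a\cdot\beta}H_\beta$, and $H_\beta\in{\cal P}$ when $a\cdot\beta\leq\Lambda$. A log-concave function grows at most exponentially, so $\psi w\in L^2(\gamma)$. Its Hermite coefficients vanish for $a\cdot\beta\leq\Lambda$.

Choose $t_0$ with $\exp(2t_0\min_ja_j)=3$. Hypercontractivity (\cite{Nel73}) says that $R_{t_0}$ is a contraction from $L^2(\gamma)$ to $L^4(\gamma)$. Thus, for $t\geq t_0$,
$$\|R_t(\psi w)\|_{L^4(\gamma)}\leq e^{-\Lambda(t-t_0)}\|\psi w\|_{L^2(\gamma)}.$$
Next, $w_t(y)=\int p_t(x,y)\nu(dx)$, where $p_t$ is the transition density with respect to $\gamma$. The function $\log p_t$ is a quadratic polynomial in $(x,y)$ whose coefficients tend to zero as $t\to\infty$. Jensen's inequality gives $w_t(y)\geq\exp(-o(1)(1+\|y\|^2))$, so $\|1/w_t\|_{L^2(\gamma)}$ is bounded for large $t$. Consequently,
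$$F(t)\leq\|R_t(\psi w)\|^2_{L^4(\gamma)}\,\|1/w_t\|_{L^2(\gamma)}=O(e^{-2\Lambda t}).$$

\noindent{\it Step 2: log-convexity.} This computation adapts that of \cite{KP23} for the heat flow. We first justify the operations involved. Given $\xi_t=y$, the law of $\xi_0$ has a potential with Hessian at least
\begin{equation}
\label{eq:posterior}
A+e^{-2tA}A(I-e^{-2tA})^{-1}=A(I-e^{-2tA})^{-1}\succeq\frac{I}{2t}.
\end{equation}
Its centered moments are thus bounded in $y$, and its mean is Lipschitz in $y$. It follows that $\psi_t$, $\log w_t$ and all their derivatives in $(t,y)$ grow at most polynomially in $y$, locally uniformly in $t>0$. As $\nu_t$ has Gaussian decay, we may differentiate under the integral sign and integrate by parts.

Put $b_t=\nabla\log w_t$ and ${\cal L}_t={\cal L}+b_t\cdot\nabla$, so that $\int\varphi\,{\cal L}_t\varphi'\,d\nu_t=-\int\nabla\varphi\cdot\nabla\varphi'\,d\nu_t$. Both $w_t$ and $\psi_tw_t$ solve the equation $\partial_t\varphi={\cal L}\varphi$. Therefore
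$$(\partial_t-b_t\cdot\nabla)\psi_t={\cal L}_t\psi_t,\qquad\frac{d}{dt}\int\varphi_t\,d\nu_t=\int(\partial_t-b_t\cdot\nabla)\varphi_t\,d\nu_t.$$
Let $D(t)=\int\|\nabla\psi_t\|^2d\nu_t$. Taking $\varphi_t=\psi_t^2$ gives $F'=-2D$. Taking $\varphi_t=\|\nabla\psi_t\|^2$ gives
\begin{align*}
D'&=2\int\nabla\psi_t\cdot\nabla{\cal L}_t\psi_t\,d\nu_t+2\int\nabla\psi_t^T(\nabla^2\log w_t)\nabla\psi_t\,d\nu_t\\
&\leq-2\int({\cal L}_t\psi_t)^2d\nu_t\leq-2D^2/F.
\end{align*}
The first inequality uses the log-concavity of $w_t$. The second is the Cauchy-Schwarz inequality applied to $D=-\int\psi_t{\cal L}_t\psi_t\,d\nu_t$.

Hence $FF''\geq(F')^2$, and $\log F(t)+2\Lambda t$ is convex on $(0,\infty)$. By Step 1 it is bounded above near infinity, so it is nonincreasing. Since $F\leq1$, its limit at zero is at most $0$. This proves \eqref{eq:decay}.

\medskip
\noindent{\it Step 3: duality.} Let $S=\int\|\nabla f\|^2d\nu$ and $t_j=j/\Lambda$. Define
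$$f^{(j)}=\E[f(\xi_0)\,|\,\xi_{t_j}],\qquad\psi^{(j)}=\E[\psi(\xi_0)\,|\,\xi_{t_j}].$$
By the Markov property, both sequences are reverse martingales for the $\sigma$-fields generated by $(\xi_t)_{t\geq t_j}$. By \eqref{eq:posterior} and the Poincar\'e inequality,
$$\|f^{(j)}-f^{(j+1)}\|_2^2\leq\|f^{(0)}-f^{(j+1)}\|_2^2\leq2t_{j+1}S.$$
By \eqref{eq:decay}, $\|\psi^{(j)}\|_2\leq e^{-j}$. Telescoping $\E[f^{(j)}\psi^{(j)}]$ now yields
$$\int f\psi\,d\nu=\sum_{j\geq0}\E\big[(f^{(j)}-f^{(j+1)})\psi^{(j)}\big]\leq\sqrt{\frac{2S}{\Lambda}}\sum_{j\geq0}\sqrt{j+1}\,e^{-j}\leq\sqrt{\frac{8S}{\Lambda}}.$$
Polynomials are dense in $L^2(\nu)$, because $\nu$ has exponential moments. The supremum of the left-hand side over $\psi$ is therefore the distance from $f$ to ${\cal P}$. \QED

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{sec:proofupper}
We use Theorem 11.3 of \cite{GKKW}. For a response bounded by one and any design, it bounds the mean squared error of truncated least squares on a linear space of dimension $N$. The bound is $CN\log(en)/n$, plus eight times the squared $L^2$ distance from the regression function to that space. We apply it conditionally on $G$, with regression function $g_G$.

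The potential of $U$ has Hessian at least $(Q\Sigma Q^T)^{-1}$. By Propositions~\ref{prop:jackson} and \ref{prop:smooth},
$$\E\inf_{\varphi\in{\cal P}_k}\E\big[|g_G(U)-\varphi(U)|^2\,\big|\,G\big]\leq\frac{8\kappa\sigma^2}{k}\,\E\|\nabla g_G(U)\|^2\leq C\,\frac{\kappa M}{qk}.$$
By Cauchy's interlacing theorem, $s_j\leq\lambda_j$. Every monomial $u^\beta$ of ${\cal P}_k$ thus satisfies $\sum_{j>J}\beta_j\leq k$, and $\beta_j\leq k\lambda_1/\sigma^2$ for $j\leq J$. Hence $\dim{\cal P}_k\leq\binom{m+k}{k}(1+k\lambda_1/\sigma^2)^J$, and the theorem follows.

For Remark~\ref{rem:dominated}, let $w=d\mu/d\mu_0$ and $\eta(z)=\E[Y|Z=z]$. Let $p_0$ and $p_1$ be the conditional expectations of $w$ and $w\eta$ given $(G,U)$, computed under $\mu_0$. Then $|p_1|\leq p_0\leq B$ and $g_G=p_1/p_0$. For $\tau>0$, the function $\tilde g=p_1/\max(p_0,\tau)$ has squared distance at most $\tau$ from $g_G$ under $\mu$. It also satisfies $\|\nabla\tilde g\|\leq(\|\nabla p_0\|+\|\nabla p_1\|)/\tau$.

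Since $\int w^2d\mu_0\leq B$, the two propositions show that the mean squared distance from $\tilde g$ to ${\cal P}_k$ under $\mu_0$ is at most $CB\kappa M/(qk\tau^2)$. Passing to $\mu$ costs a further factor $B$, and we take $\tau^3=B^2\kappa M/(qk)$. \QED

\subsection{Proof of Theorem~\ref{thm:complexity}}
For the upper bound, let $C_0\geq1$ be the constant of Theorem~\ref{thm:upper}, and take $k=\lceil2C_0\kappa M/(\varepsilon q)\rceil$. Then $m/k\leq q/\kappa$. As $q/\kappa\geq1$,
$$N=\binom{m+k}{k}\leq\big(e(1+m/k)\big)^k\leq(2q/\kappa)^{3k}.$$
Since $\log(en)\leq2\sqrt n$, any $n\geq(4C_0N/\varepsilon)^2$ gives ${\cal E}(g_n)\leq\varepsilon$. The claim follows because $4C_0/\varepsilon\leq2k\leq(2q/\kappa)^k$.

The lower bound rests on the following lemma.

\begin{lemma}
\label{lem:lower}
Let $\omega$ be a function of $Z$ that is uniformly distributed on the unit sphere of $\R^p$. Suppose that some unit vector $v$, depending only on $(G,GZ)$, satisfies $\E[1-\omega\cdot v]\leq1/(2k)$ for an integer $k\geq1$. If $n\leq2^{-9}(p/k)^{k/2}$, then every rule has ${\cal E}(g_n)>1/16$ for some noiseless response with values $\pm1$.
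\end{lemma}

\noindent{\it Proof.} We may assume that $|g_n|\leq1$. Let $\theta$ be an independent standard Gaussian tensor in $(\R^p)^{\otimes k}$, and set $Y=\sign\langle\theta,\omega^{\otimes k}\rangle$. Expectations in this proof include $\theta$. Define
$$\Phi=\E[\omega^{\otimes k}\,|\,G,GZ],\qquad\rho=\E\|\Phi\|^2,\qquad\zeta=\langle\theta,\Phi\rangle.$$
Since $x^k\geq1-k(1-x)$ on $[-1,1]$,
$$\rho\geq\big(\E\langle\Phi,v^{\otimes k}\rangle\big)^2=\big(\E(\omega\cdot v)^k\big)^2\geq1/4.$$
Averaging first over $\theta$, we find $\E\zeta^2=\rho$ and
$$\E[g_G(U)\zeta]=\E[Y\zeta]=\sqrt{2/\pi}\,\E\langle\omega^{\otimes k},\Phi\rangle=\sqrt{2/\pi}\,\rho.$$

Let $\bar\theta$ be the posterior mean of $\theta$ given the training pairs. The $Z_i$ are independent of $\theta$ and the responses are binary, so the mutual information between $\theta$ and the training pairs is at most $n\log2$. The relative entropy of any law with respect to the standard Gaussian is at least half the squared norm of its mean. Hence $\E\|\bar\theta\|^2\leq2n$.

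If $\omega'$ is an independent copy of $\omega$, the second moment matrix of $\omega^{\otimes k}$ has squared Frobenius norm
$$\E(\omega\cdot\omega')^{2k}=\frac{1\cdot3\cdots(2k-1)}{p(p+2)\cdots(p+2k-2)}\leq(k/p)^k.$$
Since $\bar\theta$ is independent of $(G,Z)$, Jensen's inequality gives
$$\E[g_n\zeta]=\E[g_n\langle\bar\theta,\Phi\rangle]\leq\|\langle\bar\theta,\omega^{\otimes k}\rangle\|_2\leq\big(2n(k/p)^{k/2}\big)^{1/2}\leq\frac1{16}\leq\frac\rho4.$$
By the Cauchy-Schwarz inequality, the excess risk averaged over $\theta$ is at least $(\sqrt{2/\pi}-1/4)^2\rho>1/16$. \QED

\medskip
The lower bound of the theorem is less than one when $M<32$. So let $M\geq32$, take $\sigma=1$, and put $k=\lfloor\kappa M/(26q)\rfloor$.

Suppose first that $k=0$. Take $Z\sim{\cal N}(0,I)$, $\omega=Z/\|Z\|$ and $v=Q^TU/\|U\|$. Then
$$\E[\omega\cdot v]=\E\frac{\|U\|}{\|Z\|}\geq\E\frac{\|U\|^2}{\|Z\|^2}=\frac mM\geq\frac12.$$
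Lemma~\ref{lem:lower}, with $p=M$ and degree one, gives $n^*(\varepsilon)\geq2^{-9}\sqrt M$. This suffices, since $2q/\kappa\leq M$ and $\kappa M/(104q)<1/4$.

Suppose now that $k\geq1$. Let $p=\lfloor M/4\rfloor$ and $Z=(\sqrt\kappa\,\xi,\xi')$, where $\xi\in\R^p$ and $\xi'\in\R^{M-p}$ are independent standard Gaussian vectors. This design has condition number $\kappa$. Put $\omega=\xi/\|\xi\|$.

Represent $\ker G$ as the range of a standard Gaussian $M\times q$ matrix $\Gamma$. Let $\Gamma_1$ consist of its first $p$ rows and $\Gamma_2$ of the others. Consider the point of $Z+\ker G$ whose last $M-p$ coordinates have the smallest norm. It is a function of $(G,GZ)$, and it equals $Z-\Gamma\Gamma_2^+\xi'$. Let $v$ be the direction of its first block, $\sqrt\kappa\,\xi-\Gamma_1\Gamma_2^+\xi'$.

The directions of two vectors $x$ and $x+y$ are at distance at most $2\|y\|/\|x\|$. Using the mean of an inverse Wishart matrix, we obtain
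$$\E[1-\omega\cdot v]\leq\frac2\kappa\,\E\frac{\|\Gamma_1\Gamma_2^+\xi'\|^2}{\|\xi\|^2}=\frac{2pq}{\kappa(p-2)(M-p-q-1)}\leq\frac{13q}{\kappa M}\leq\frac1{2k},$$
because $p\geq8$ and $M-p-q-1\geq7M/32$. Moreover, $p/k\geq2q/\kappa$ and $k/2\geq\kappa M/(104q)$. Lemma~\ref{lem:lower} completes the proof. \QED

\subsection{Proof of Proposition~\ref{prop:positive}}
Draw $\theta$ uniformly on the unit sphere, and put $\zeta=\theta\cdot Q^TU$. Then $\E\zeta^2=m/M$ and $\E[g_G(U)\zeta]=\E[Y\zeta]=\sqrt{2/\pi}\,m/M$.

One has $\E_\theta[\sign(\theta\cdot z)\theta]=c\,z/\|z\|$ with $0<c\leq M^{-1/2}$. The weights do not depend on $\theta$, and a uniform unit vector is sub-Gaussian with variance factor $1/M$. Therefore
$$\E[g_n\zeta]\leq\frac{1}{\sqrt M}\,\E\max_{i\leq n}\frac{|Z_i\cdot Q^TU|}{\|Z_i\|}\leq\frac{\sqrt{2m\log(2n)}}{M}\leq\frac{m}{4M}.$$
By the Cauchy-Schwarz inequality, the excess risk averaged over $\theta$ is at least $(\sqrt{2/\pi}-1/4)^2m/M\geq m/(4M)$. \QED

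\subsection{Proof of Theorem~\ref{thm:limit}}
Let $C_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x\in\R^m$, and let $\nu_G$ be the law of $GZ$ given $G$. Put
$$Pf=\E[f(Z)\,|\,G,GZ],\qquad P_jf=\E[f(Z)\,|\,G,C_j(GZ)].$$
Let $\pi$ be the law of $(Z,Z^*)$, so that $\E[Pf\,Pf']=\int f\otimes f'\,d\pi$.

\medskip
\noindent{\it Step 1: lower bound.} Partition the complement of the atoms of $\mu$ into finitely many sets $B_l$ of mass at most $\tau$. Take $Y=\sum_l\epsilon_l\one_{B_l}(Z)$, with independent uniform signs $\epsilon_l$. Given the data, $G$ and $Z$, the signs of the sets containing no training point are still independent and uniform. The average excess risk of any rule is thus at least
$$\sum_l(1-\mu(B_l))^n\|P\one_{B_l}\|_2^2\geq(1-\tau)^n\sum_l\pi(B_l\times B_l)\geq(1-\tau)^n\Delta_m(\mu).$$
Now let $\tau\to0$.

\medskip
\noindent{\it Step 2: structure of $\pi$.} Let $\pi_j$ be the probability measure with density
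$$\E_G\Big[\frac{\one\{Gz'\in C_j(Gz)\}}{\nu_G(C_j(Gz))}\Big]$$
with respect to $\mu\otimes\mu$. Both its marginals are $\mu$, and $\int f\otimes f'\,d\pi_j=\E[P_jf\,P_jf']$. By martingale convergence, $\pi_j\to\pi$ weakly.

Call a cube of side $2^{-j}$ {\it light} if its $\nu_G$-mass is less than $\tau2^{-jm}$. For any integer $R$, the probability that $GZ$ lies in a light cube is at most $\tau(2R)^m+\Pb(\|GZ\|_\infty\geq R)$. Given $\varepsilon>0$, choose $R$ and then $\tau$ to make this at most $\varepsilon$.

When $\|z-z'\|>\rho$, one has $\Pb(\|G(z-z')\|_\infty\leq2^{-j})\leq(2^{j}\rho)^{-m}$. Every open set $O\subset\{\|z-z'\|>\rho\}$ therefore satisfies
$$\pi(O)\leq\liminf_j\pi_j(O)\leq\varepsilon+\tau^{-1}\rho^{-m}(\mu\otimes\mu)(O).$$
By outer regularity, $\pi$ is absolutely continuous with respect to $\mu\otimes\mu$ off the diagonal. The same is trivially true at the points $(z,z)$ where $z$ is an atom. The remaining part of $\pi$ lies on the diagonal, has mass $\Delta_m(\mu)$, and has marginal at most $\mu$. Hence there are $t\in L^1(\mu\otimes\mu)$ and $0\leq D\leq1$, with $\int D\,d\mu=\Delta_m(\mu)$, such that
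\begin{equation}
\label{eq:split}
\|Pf\|_2^2=\int t\,(f\otimes f)\,d(\mu\otimes\mu)+\int Df^2d\mu
\end{equation}
for all bounded $f$.

\medskip
\noindent{\it Step 3: upper bound.} Let $({\cal B}_l)$ be an increasing sequence of finite partitions generating the Borel sets of $\R^M$. Let $E_l$ be the conditional expectation given ${\cal B}_l$ under $\mu$. Put $\eta(z)=\E[Y|Z=z]$ and $f=\eta-E_l\eta$. Then $|f|\leq2$, $E_lf=0$ and $E_l(f^2)\leq1$. By \eqref{eq:split}, $\|Pf\|_2^2\leq\Delta_m(\mu)+\varepsilon_l$, where
$$\varepsilon_l=4\|t-(E_l\otimes E_l)t\|_{L^1(\mu\otimes\mu)}+4\|D-E_lD\|_{L^1(\mu)}\longrightarrow0.$$
Since $P-P_j$ is an orthogonal projection with range inside that of $P$,
$$\|P\eta-P_j\eta\|_2\leq\sqrt{\Delta_m(\mu)+\varepsilon_l}+\sum_{B\in{\cal B}_l}\|P\one_B-P_j\one_B\|_2.$$
The right-hand side does not depend on the response. Letting $j\to\infty$ and then $l\to\infty$ shows that $\limsup_j\sup\|P\eta-P_j\eta\|_2^2\leq\Delta_m(\mu)$.

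Finally, with $j=j_n$, orthogonality gives ${\cal E}(g_n)=\|P\eta-P_j\eta\|_2^2+\|g_n-P_j\eta\|_2^2$. Given $G$, a cube of mass $p$ contains a binomial number of training points, and it contributes at most $C\min(p,1/n)$ to the last term. For every integer $R$, that term is thus at most
$$C(2R)^m2^{mj_n}/n+C\,\Pb(\|GZ\|_\infty\geq R).$$
Letting $n\to\infty$ and then $R\to\infty$ shows that it tends to zero uniformly in the response. \QED

\end{document}
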